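\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\startproof{\medskip\noindent{\bf Proof: }}
\def\endproof{$\spadesuit$\medskip}
\def\R{\mathbb R}

\title{The Parameter Count in Thomson's Problem\\ Tends to Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Preface}

The two configurations which exchange places in Schwartz's five point
phase transition are easy to describe. The triangular bi-pyramid has no
adjustable parameter and the square pyramid has one. Experiments have
found equally simple candidates for much larger numbers of points.

We prove that this happens for only finitely many $N$. The parameter
count of a configuration, introduced by Ballinger et al., is the
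dimension of the space spanned by the forces that all radial force laws
exert on it. We show that on $S^n$, $n\geq 2$, it tends to infinity along
any sequence of $N$-point configurations with bounded mesh ratio and
$N\to\infty$. This covers the minimizers of the Riesz $s$-energy for
$s=n-1$ and for each fixed $s>n$. For Thomson's problem on $S^2$ the count
is eventually at least $(\log N)^c$, for some $c>0$. We deduce that any
family which contains a minimizer for every completely monotonic potential
has dimension tending to infinity with $N$. No computer calculations are
used.

\section{Introduction}

\subsection{Minimizers and their Parameters}

Let $S^n$ be the unit sphere in $\R^{n+1}$. We always assume $n\geq2$.
A {\it configuration\/} is a set $X\subset S^n$ of $N\geq 2$ points. Its
energy with respect to $f:(0,2]\to\R$ is the sum of $f(|x-y|)$ over its
unordered pairs. We will use the potentials
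$$R_s(r)=r^{-s}\quad(s>0),\qquad G_k(r)=(4-r^2)^k\quad(k=1,2,\ldots).$$
Thomson's problem is to minimize the $R_1$ energy on $S^2$. Its analogue
on $S^n$ uses the harmonic potential $R_{n-1}$. All these potentials are
{\it completely monotonic\/}: they have the form $g(r^2)$ with
$(-1)^jg^{(j)}\geq0$ on $(0,4]$ for all $j$.

Schwartz [{\bf S}] proved that for five points on $S^2$ and
$0<s\leq 15+25/512$, every $R_s$ minimizer is the triangular bi-pyramid or
a pyramid with square base. The change occurs at $s=15.048\ldots$. So,
although the answer depends on the potential, it stays in a one
dimensional family, and on a whole interval of exponents it does not move.
Thomson's problem has recently been solved, with computer assistance, for
$7\leq N\leq11$. See [{\bf Sh}], [{\bf KLT}], [{\bf E}] and the references
there.

Ballinger, Blekherman, Cohn, Giansiracusa, Kelly and Sch\"urmann
[{\bf BBCGKS}] observed that many apparent minimizers move in low
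dimensional families as the potential changes, and they introduced a
number to measure this. For $r>0$ and $x\in X$, let $F_r(x)$ be the
orthogonal projection of
$$\sum_{y\in X,\ |x-y|=r}(x-y)$$
to the tangent space at $x$. Then $F_r$ is a tangent vector field on $X$,
and the gradient of the $f$ energy is
\begin{equation}\label{grad}
\sum_r \frac{f'(r)}{r}\,F_r .
\end{equation}
The {\it parameter count\/} of $X$ is
$$p(X)=\dim\,{\rm span}\,\{F_r:\ r>0\}.$$
It is $0$ for the bi-pyramid and $1$ for the square pyramids. For the
conjectured solutions of Thomson's problem it behaves erratically:
$$\begin{array}{c|cccc} N&32&43&44&61\\ \hline p&0&21&1&111\end{array}$$
See [{\bf BBCGKS}] and [{\bf C}, \S3.2]. It is natural to ask whether small
values keep recurring.

Earlier work concerns the value $p=0$. Such configurations are called
{\it balanced\/}. Leech [{\bf L}] classified them on $S^2$. Cohn and Kumar
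[{\bf CK}] used his list to determine the {\it universal optima\/} on
$S^2$, meaning the configurations which minimize every completely monotonic
energy. Leech's theorem does not address $p=1$. Nor can one bound $p$ from
below just by bounding the symmetry group: Cohn, Elkies, Kumar and
Sch\"urmann [{\bf CEKS}] found a balanced configuration on $S^{11}$ with
no symmetry at all.

\subsection{Main Results}

Let $\delta=\delta(X)$ be the least distance between points of $X$. Call
$X$ {\it $\gamma$-uniform\/} if every point of $S^n$ is within
$\gamma\delta$ of $X$. In other words, the mesh ratio is at most $\gamma$.
For such configurations $\delta$ is comparable to $N^{-1/n}$.

\begin{theorem}[Main]\label{main}
Fix $n\geq2$ and $\gamma\geq 1$. For every $P$ there is an $N_0$ such that
every $\gamma$-uniform configuration on $S^n$ with $N\geq N_0$ points has
$p(X)>P$. When $n=2$ there is a constant $c=c(\gamma)>0$ such that
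$p(X)\geq(\log N)^c$ once $N$ is large enough.
\end{theorem}

\begin{theorem}\label{riesz}
Fix $n\geq2$, and fix $s$ with $s=n-1$ or $s>n$. The least parameter count
of an $N$-point $R_s$ minimizer on $S^n$ tends to infinity with $N$. When
$n=2$, and in particular for Thomson's problem, it is at least
$(\log N)^c$ for large $N$, where $c=c(s)>0$.
\end{theorem}

Our third result treats all completely monotonic potentials together. We
identify a labelled configuration, up to isometry, with its Gram matrix.
Call a set of such matrices {\it sufficient\/} if it contains at least one
$N$-point minimizer for each completely monotonic potential. Let $D(n,N)$
be the infimum of the Hausdorff dimensions of the sufficient sets.

\begin{theorem}\label{family}
For each $n\geq2$ we have $D(n,N)\to\infty$ as $N\to\infty$. Moreover
$D(2,N)\geq(\log N)^c$ for some $c>0$ and all large $N$.
\end{theorem}

Thus a reduction to a few families with a bounded number of parameters is
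possible for only finitely many $N$. The weakest case of our results,
namely $p(X)>0$, already has the following consequences.

\begin{corollary}\label{frozen}
Let $n\geq2$.
\begin{enumerate}
\item Fix $s$ as in Theorem \ref{riesz}. For large $N$, an $N$-point $R_s$
minimizer is a critical point of the $R_t$ energy for at most $N-2$ values
of $t$.
\item Up to isometry, $S^n$ has only finitely many universal optima.
\end{enumerate}
\end{corollary}

\subsection{Ideas in the Proof}

The obstruction is curvature. A lattice in flat space is balanced however
fine it is, and a flat crystal has a number of parameters bounded in terms
of its unit cell. We show that the sphere cannot imitate this.

If $p(X)$ is bounded, then only boundedly many distances $r$ of size
comparable to $\delta$ have $F_r\neq0$. On the other hand, a fine
triangulation of the sphere needs many edge lengths. So $X$ contains two
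patches which are nearly congruent, but not congruent, and in which all
the distances with $F_r\neq0$ agree exactly. After magnification, the
difference between the patches becomes an infinitesimal deformation of an
infinite subset of $\R^n$.

The key step is a rigidity theorem which says that such a deformation is
affine. Its strain is a nonzero quadratic form that vanishes on every
unbalanced bond. Hence these bonds lie on a cone, and we can afford to
discard them. We then apply the rigidity theorem again to the remaining
bonds, this time letting the curvature vary. It says that they cannot be
bent onto a sphere.

Some of the devices are familiar in other settings. Getting
finite dimensionality from polynomial growth and a mean value property is
in the spirit of Colding and Minicozzi [{\bf CM}]. Curvature is detected
by Saint-Venant's compatibility condition from linear elasticity. Our
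passage from the linear problem to the nonlinear one is the usual argument
for integrable infinitesimal deformations, as in [{\bf AA}].

\section{Outline of the Proof}

We fix $n$ and $\gamma$. The letters $C$ and $c$ denote positive constants
which may change from line to line.

\subsection{Active Distances}

Call a distance $r$ {\it active\/} if $F_r\neq0$. Let $u_R(X)$ be the
number of active distances which are at most $R\delta$.

\begin{lemma}[Counting]
$u_R(X)\leq(2R+1)^{n+1}p(X)$.
\end{lemma}

\startproof
We can choose at most $p(X)$ points of $X$ so that no nonzero field in the
span of the $F_r$ vanishes at all of them. Every active distance is then a
distance from one of these points. By comparing volumes, a ball of radius
$R\delta$ in $\R^{n+1}$ contains at most $(2R+1)^{n+1}$ points of $X$.
\endproof

\subsection{Short Distances}

Call a distance between two points of $X$ {\it short\/} if it is at most
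$2\gamma\delta$. Let $m(X)$ be the number of different short distances. We
prove the next result in \S\ref{tiling}.

\begin{lemma}[Tiling]
Along any sequence of $\gamma$-uniform configurations with $N\to\infty$ we
have $m(X)\to\infty$. When $n=2$ we have $m(X)\geq c(\log N)^{1/3}$ for
large $N$.
\end{lemma}

The main work, done in \S\ref{linear} and \S\ref{determine}, is to show
that the active distances control the others.

\begin{lemma}[Determination]
There are constants $R$ and $K$, depending only on $n$ and $\gamma$, such
that every $\gamma$-uniform configuration satisfies
$$m(X)\leq K\,(1+u_R(X))^K.$$
\end{lemma}

The Counting and Determination Lemmas give $m(X)\leq K(1+Cp(X))^K$. This
inequality and the Tiling Lemma prove the Main Theorem.

\subsection{Minimizers}

\begin{lemma}[Uniformity]
Suppose $s=n-1$ or $s>n$. There is a constant $\gamma=\gamma(n,s)$ such
that, for large $N$, every $N$-point $R_s$ minimizer on $S^n$ is
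$\gamma$-uniform.
\end{lemma}

For $s>n$ this statement is the case of the sphere in the
quasi-uniformity theorem of Hardin, Saff and Whitehouse [{\bf HSW}]. For
$s=n-1$ we give a proof in \S\ref{endgame}, by the method of Dahlberg
[{\bf D}]. The Uniformity Lemma and the Main Theorem prove Theorem
\ref{riesz}. We also deduce Theorem \ref{family} and Corollary
\ref{frozen} in \S\ref{endgame}.

\section{Proof of the Tiling Lemma}\label{tiling}

\subsection{The Triangulation}

Let $X$ be $\gamma$-uniform, with $N$ large. The origin is interior to the
convex hull of $X$. The hyperplane of each facet cuts off an open spherical
cap which misses $X$, so the vertices of the facet are within
$\gamma\delta$ of the center of the cap. Triangulate the boundary of the
hull without adding vertices, and project radially. This gives a
triangulation of $S^n$ by nondegenerate spherical simplices. Its vertex set
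is $X$ and all its edges are short. The number of edges at a vertex is
bounded in terms of $n$ and $\gamma$.

\subsection{Transplanting the Lengths}

Suppose that $X_1,X_2,\ldots$ are such configurations, with sizes
$N_j\to\infty$ and with $m(X_j)\leq m$. In each triangulation, number the
different edge lengths using $1,\ldots,m$, and label each edge by the
number of its length. The {\it type\/} of a vertex is the isomorphism class
of its closed star, considered as an edge-labelled complex with a marked
center. There are finitely many possible types. After passing to a
subsequence, the same set of types occurs for every $j$.

Now take the triangulation of $X_j$ and give each edge the length that its
label has in $X_1$. A spherical simplex is determined by its edge lengths,
so each vertex star becomes a copy of a vertex star of $X_1$. The open
stars cover the complex. We have therefore built a closed connected
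manifold $M_j$ which is locally isometric to $S^n$.

Since $n\geq2$, the universal cover of $M_j$ is $S^n$. Hence the volume of
$M_j$ is at most that of $S^n$. But $M_j$ has at least $N_j/(n+1)$
simplices, each congruent to one of the finitely many simplices of $X_1$.
For large $j$ this is a contradiction.

\subsection{The Rate in Dimension Two}

Let $n=2$ and $m=m(X)$. The angles of our triangles take values
$\alpha_1,\ldots,\alpha_k$, where $k\leq m^3$. Introduce variables
$a_0,a_1,\ldots,a_k$, and write $a_i$ in each corner whose angle is
$\alpha_i$. To each vertex associate the linear form
$$(\text{sum of the variables around the vertex})-2a_0,$$
and to each triangle associate the linear form
$$(\text{sum of the variables in the triangle})-a_0.$$
Their coefficient vectors are integer vectors of length at most $C$.

There are $2N-4$ triangles. So the sum of the triangle forms minus the sum
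of the vertex forms is $4a_0$. Hence $a_0$ is a linear combination of at
most $k+1$ independent forms from our list. By Cramer's rule and Hadamard's
inequality, the coefficients are at most $C^{k+1}$ in absolute value.

Evaluate at $(\pi,\alpha_1,\ldots,\alpha_k)$. Each vertex form gives $0$.
Each triangle form gives the area of the triangle, which is at most $C/N$.
Therefore $\pi N\leq(k+1)C^{k+2}$, and so $m^3\geq k\geq c\log N$. The
Tiling Lemma is proved.

\section{Linear Rigidity}\label{linear}

\subsection{The Equations}

For $x,y\in\R^n$ and $\kappa\geq 0$ define
\begin{equation}\label{q}
q_\kappa(x,y)=\frac{|x-y|^2}{(1+\kappa|x|^2)(1+\kappa|y|^2)}.
\end{equation}
This is the squared chordal distance in magnified stereographic
coordinates. Its $\kappa$-derivative at $0$ is
$$\beta(x,y)=-|x-y|^2(|x|^2+|y|^2).$$

A {\it shell system\/} consists of the following data.
\begin{enumerate}
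\item A set $Y\subset\R^n$ whose points are at least $1$ apart, such that
every point of $\R^n$ is within $\gamma$ of $Y$.
\item A nonzero quadratic form $\Gamma$ on $\R^n$, not necessarily
definite.
\item For each $x\in Y$, a partition of $Y-\{x\}$ into {\it shells about
$x$}. Both $|x-y|^2$ and $\Gamma(x-y)$ must be constant as $y$ runs over a
shell. Different shells may have the same radius.
\item A label, {\it pinned\/} or {\it balanced\/}, on each shell where
$\Gamma\neq0$. A balanced shell $\sigma$ about $x$ must satisfy
$\sum_{y\in\sigma}(x-y)=0$.
\end{enumerate}

Our unknowns are a map $v:Y\to\R^n$ and a number $\lambda\in\R$. Put
\begin{equation}\label{Q}
Q(x,y)=2\,(v(x)-v(y))\cdot(x-y)+\lambda\beta(x,y).
\end{equation}
This is the rate of change of $q_\kappa(x,y)$ at $\kappa=0$ when the points
move with velocity $v$ and $\kappa$ changes at rate $\lambda$. For each
shell $\sigma$ about each $x$ we impose these equations.
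\begin{align}
&Q(x,y)=0 &&(\sigma\text{ pinned},\ y\in\sigma),\label{L1}\\
&Q(x,y)=Q(x,y') &&(\sigma\text{ balanced},\ y,y'\in\sigma),\label{L2}\\
&\sum_{y\in\sigma}\big(2v(x)-2v(y)+\lambda\nabla_x\beta(x,y)\big)=0
&&(\sigma\text{ balanced}).\label{L3}
\end{align}
They say that the quantities
\begin{equation}\label{nonlinear}
q_\kappa(x,y),\qquad q_\kappa(x,y)-q_\kappa(x,y'),\qquad
\sum_{y\in\sigma}\nabla_xq_\kappa(x,y),
\end{equation}
respectively, do not change to first order. The shells where $\Gamma=0$
impose nothing.

Let $Y_R=\{x\in Y:|x|\leq R\}$. A {\it solution on $Y_R$} is a pair
$(v,\lambda)$, with $v$ defined on $Y_R$, which satisfies each of the
equations whose points all lie in $Y_R$.

\begin{theorem}[Rigidity]
For every shell system there is an $R_1$ with the following property. If
$R\geq R_1$ and $(v,\lambda)$ is a solution on $Y_R$, then $\lambda=0$ and
$v$ is the restriction of an affine map which solves the equations on all
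of $Y$.
\end{theorem}

In this section the constants may depend on the shell system.

\subsection{Growth}

\begin{lemma}\label{growth}
There are constants $R_0$ and $C$ such that, for any solution on $Y_R$, the
function $h(r)=\max_{Y_r}|v|$ satisfies
$$h(r)\leq C\big(h(0.9r)+|\lambda|r^3\big),\qquad R_0\leq r\leq R.$$
\end{lemma}

\startproof
Let $y\in Y_r$. Consider any $x\in Y$ with
\begin{equation}\label{center}
|x-y/2|\leq r/3,\qquad \Gamma(x-y)\neq0.
\end{equation}
Then $|x|\leq 5r/6$. If the shell about $x$ through $y$ is pinned, then
$Q(x,y)=0$. If it is balanced, then it contains a point $y'$ with
$(y'-x)\cdot x\leq0$. For this point we have $Q(x,y)=Q(x,y')$ and
$$|y'|^2\leq|x|^2+|y-x|^2=\frac{|y|^2}{2}+2\Big|x-\frac y2\Big|^2
\leq\frac{13}{18}r^2<(0.9r)^2.$$
In either case Equation \ref{Q} gives
\begin{equation}\label{component}
|v(y)\cdot(x-y)|\leq Cr\big(h(0.9r)+|\lambda|r^3\big).
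\end{equation}

By compactness there is an $\epsilon>0$ such that every ball of radius
$1/12$ centered in the closed unit ball contains a ball of radius
$\epsilon$ which misses the cone $\Gamma=0$. Take $R_0>\gamma/\epsilon$.
Write $v(y)=|v(y)|e$, where $e$ is a unit vector. After scaling by $r$, we
find points $x_\pm\in Y$ within $r/12$ of $y/2\pm re/4$ such that
$\Gamma(x_\pm-y)\neq0$. Both satisfy Equation \ref{center}, and
$e\cdot(x_+-x_-)\geq r/3$. Applying Equation \ref{component} to $x_+$ and
$x_-$ gives the required bound on $|v(y)|$.
\endproof

By Lemma \ref{growth}, a solution on $Y_R$ is determined by $\lambda$ and
its restriction to $Y_{R_0}$. So, as $R$ increases, the solution spaces
form a decreasing family of subspaces of one finite dimensional space. This
family is constant for $R\geq R_1$, say. For such $R$, every solution on
$Y_R$ extends to a solution on $Y$.

From now on $(v,\lambda)$ is a solution on $Y$. Iterating Lemma
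\ref{growth}, we get an integer $d\geq3$ such that
$|v(x)|=O((1+|x|)^d)$.

\subsection{Solutions are Polynomials}

Choose a smooth compactly supported function $\phi\geq0$ on $\R$ with
$\phi(0)>0$, and define
$$\omega(w)=\phi(|w|^2)\,\Gamma(w)^2 .$$
For any $T>0$, the weight $\omega((x-y)/T)$ is constant on each shell about
$x$, and vanishes on the unlabelled shells.

\begin{lemma}\label{poly}
$v$ is the restriction of a polynomial map $\R^n\to\R^n$.
\end{lemma}

\startproof
On both kinds of labelled shells we have
$\sum_{y\in\sigma}Q(x,y)(x-y)=0$. Hence
$$\sum_{y\in Y}\omega\Big(\frac{x-y}{T}\Big)Q(x,y)(x-y)=0,\qquad x\in Y.$$
By Equation \ref{Q}, this says that $M_T(x/T)\,v(x)=B_T(x/T)$, where
\begin{align*}
M_T(\xi)&=T^{-n}\sum_{y\in Y}\omega(w)\,ww^{\top},\\
B_T(\xi)&=T^{-n}\sum_{y\in Y}\omega(w)
\Big(v(y)\cdot w-\frac{\lambda}{2}T^3\beta(\xi,y/T)\Big)w .
\end{align*}
In these sums $w$ stands for $\xi-y/T$. Both functions are defined and
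smooth for all $\xi\in\R^n$.

Let $|\xi|\leq1$ and let $T$ be large. Each sum has $O(T^n)$ nonzero terms.
So every derivative of $M_T$ is $O(1)$ and every derivative of $B_T$ is
$O(T^d)$. Every cube of side $3\gamma$ meets $Y$, so comparison with a
Riemann sum for the positive definite matrix $\int\omega(w)ww^\top dw$
shows that the least eigenvalue of $M_T$ is bounded away from $0$.

Therefore the derivatives of order $d+1$ of the map
$x\mapsto M_T(x/T)^{-1}B_T(x/T)$ are $O(1/T)$ for $|x|\leq T$. If $P_T$ is
its Taylor polynomial of degree $d$ at $0$, then $P_T(x)\to v(x)$ for each
$x\in Y$ as $T\to\infty$.

No nonzero polynomial vanishes on $Y$, since its top degree part would have
to vanish in every direction. So the values at finitely many points of $Y$
determine a polynomial of degree at most $d$. Thus $P_T$ converges to a
polynomial which agrees with $v$ on $Y$.
\endproof

\subsection{Solutions are Affine}

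We now regard $v$ and $Q$ as polynomials, so that we can differentiate
them. We claim that for every shell $\sigma$ about $x$,
\begin{equation}\label{square}
\sum_{y\in\sigma}\nabla_x\Big[\omega\Big(\frac{x-y}{T}\Big)Q(x,y)^2\Big]=0.
\end{equation}
If $\Gamma$ or $Q$ vanishes on $\sigma$ then every term is zero, because
both functions appear squared. Otherwise $\sigma$ is balanced. The bracket
is a smooth function of the three quantities
$$|x-y|^2,\qquad\Gamma(x-y),\qquad Q(x,y),$$
and these are constant on $\sigma$. By the chain rule, it is enough to see
that each of their $x$-gradients sums to zero over $\sigma$. The first two
gradients are linear in $x-y$. The third is
$$2v(x)-2v(y)+\lambda\nabla_x\beta(x,y)+2Dv(x)^\top(x-y),$$
and Equation \ref{L3} applies. This proves the claim.

\begin{lemma}\label{top}
Let $k\geq\deg Q$, and let $Q_k$ be the homogeneous part of $Q$ of degree
$k$. Then $Q_k(\xi,\xi-w)$ does not depend on $\xi$.
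\end{lemma}

\startproof
Put a mass $T^{-n}$ at each point of $Y/T$. Along some sequence
$T\to\infty$, these measures converge vaguely to a locally finite measure
$\nu$ which dominates a positive multiple of Lebesgue measure. Also,
$T^{-k}Q(T\xi,T\eta)$ converges to $Q_k(\xi,\eta)$, together with its
derivatives, uniformly on compact sets.

Given $\xi\in\R^n$, choose $x_T\in Y$ with $x_T/T\to\xi$. Sum Equation
\ref{square} over the shells about $x_T$, multiply by $T^{1-n-2k}$, and
take the limit. The result is
$$\nabla_\xi\int\omega(\xi-\eta)\,Q_k(\xi,\eta)^2\,d\nu(\eta)=0.$$
This holds for all $\xi$, so the integral is constant. Therefore
$\int\omega(w)Q_k(\xi,\xi-w)^2dw$ is bounded as a function of $\xi$.

The formula $(\int\omega P^2)^{1/2}$ defines a norm on the polynomials
$P(w)$ of degree at most $k$. So the coefficients of
$w\mapsto Q_k(\xi,\xi-w)$ are bounded polynomials in $\xi$. Hence they are
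constant.
\endproof

Now we finish the proof of the Rigidity Theorem. Suppose that
$\lambda\neq0$ or that $v$ is not affine. Define
$$k=1+\deg v\ \ \text{ if }\lambda=0,\qquad\qquad
k=\max(1+\deg v,\,4)\ \ \text{ if }\lambda\neq0.$$
Then $k\geq3$ and $k\geq\deg Q$. Let $V$ be the homogeneous part of $v$ of
degree $k-1$. Put $\mu=\lambda$ if $k=4$, and $\mu=0$ otherwise. By our
choice of $k$, at least one of $V$ and $\mu$ is nonzero.

The part of $Q_k(\xi,\xi-w)$ which is quadratic in $w$ is
$$2\,w\cdot DV(\xi)w-2\mu|\xi|^2|w|^2.$$
This is homogeneous of degree $k-2>0$ in $\xi$, so it vanishes by Lemma
\ref{top}. That is,
\begin{equation}\label{killing}
\partial_iV_i=\mu|\xi|^2,\qquad
\partial_iV_j+\partial_jV_i=0\quad(i\neq j).
\end{equation}
Since $n\geq2$, we can compute
$$4\mu=\partial_2^2(\partial_1V_1)+\partial_1^2(\partial_2V_2)
=\partial_1\partial_2(\partial_2V_1+\partial_1V_2)=0.$$
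So $\mu=0$. Equation \ref{killing} now says that $V$ is an infinitesimal
isometry of $\R^n$, and hence affine. As $V$ is homogeneous of degree at
least $2$, we get $V=0$. This contradiction proves the Rigidity Theorem.

\section{Proof of the Determination Lemma}\label{determine}

\subsection{Charts}

Let $\Sigma$ denote stereographic projection from $S^n$ to
$\R^n\cup\infty$. A {\it chart\/} for $X$ is a map
$$x\mapsto g\,\Sigma^{-1}(\delta x/2),\qquad g\in O(n+1),$$
which takes $0$ to a point of $X$. Put $\kappa=\delta^2/4$. The squared
distance between the images of $x$ and $y$ is $\delta^2q_\kappa(x,y)$.

We identify the points of $X$ with their coordinates. Since
$q_\kappa(x,y)\leq|x-y|^2$, these are at least $1$ apart. If $r$ is not
active, and the set $\sigma$ of all points of $X$ at distance $r$ from
$x\in X$ lies in the chart, then
\begin{equation}\label{balance}
\sum_{y\in\sigma}\nabla_xq_\kappa(x,y)=0.
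\end{equation}
This is the equation $F_r(x)=0$ in coordinates.

\subsection{Two Nearly Congruent Patches}

Fix an integer $j>3\gamma$, and let $X$ be $\gamma$-uniform with $N$ large.
For each short distance, choose a pair of points which realizes it, and a
chart in which this pair is $x_1=0$ and $x_2$. Then $|x_2|\leq3\gamma$.
List the other points of $X$ in the ball $|x|\leq j$ as $x_3,x_4,\ldots$,
in order of increasing norm. The {\it record\/} of our short distance is
the following information.
\begin{enumerate}
\item The length of the list, and for each $a$ the cube containing $x_a$ in
a fixed grid of side $1/j$.
\item Which of the chordal distances between listed points equal each other.
\item Which of these distances are active, and the exact value of each one
that is.
\end{enumerate}
The list has at most $(2j+1)^n$ points, and the distances between them are
at most $2j\delta$. So there are at most $K_j(1+u_{2j}(X))^{K_j}$ records,
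for some constant $K_j$ which does not depend on $X$. We take $K_j\geq j$.

Suppose the Determination Lemma is false. Then for each $j$ there is a
$\gamma$-uniform $X_j$ with
$$m(X_j)>K_j(1+u_{2j}(X_j))^{K_j}.$$
The sizes of the $X_j$ tend to infinity, so $\kappa_j\to0$. For large $j$,
two different short distances of $X_j$ have the same record. Call the two
lists $x^j_1,x^j_2,\ldots$ and $z^j_1,z^j_2,\ldots$. We have
\begin{equation}\label{differ}
|x^j_a-z^j_a|\leq\frac{\sqrt n}{j},\qquad
q_{\kappa_j}(0,x^j_2)\neq q_{\kappa_j}(0,z^j_2).
\end{equation}

\subsection{The Limit}

By $\gamma$-uniformity, for each index $a$ the points $x^j_a$ exist for
large $j$ and stay bounded. Pass to a subsequence so that $x^j_a\to x_a$
for every $a$. Then $z^j_a\to x_a$ as well. The set $Y=\{x_a\}$ satisfies
the first condition in the definition of a shell system. By a diagonal
argument we also arrange that, for any given indices, the answers to the
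following questions are eventually independent of $j$.
\begin{itemize}
\item Are $x^j_b$ and $x^j_c$ at the same chordal distance from $x^j_a$?
\item Is the chordal distance from $x^j_a$ to $x^j_b$ active?
\end{itemize}
The first question divides $Y-\{x_a\}$ into shells about $x_a$. The second
makes each shell either {\it active\/} or {\it inactive}.

Each shell lies on a sphere about $x_a$, and so is finite. Since the lists
exhaust larger and larger balls, for large $j$ the indices in a given shell
name {\it all\/} the points of $X_j$ at the relevant distance from $x^j_a$.
The same holds for $z^j_a$, because the records agree. So Equation
\ref{balance} holds in both lists for each inactive shell, once $j$ is
large. In the limit we get $\sum_{y\in\sigma}(x-y)=0$ for every inactive
shell $\sigma$ about $x$.

It remains to remove the rotational freedom. Choose indices
$a_1,\ldots,a_n$ so that $x_{a_1},\ldots,x_{a_n}$ are linearly independent.
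Apply an orthogonal map to each of the two charts so that
\begin{equation}\label{pin}
x^j_{a_i},\ z^j_{a_i}\in{\rm span}(e_1,\ldots,e_i),\qquad i=1,\ldots,n,
\end{equation}
with positive $i$th coordinates. The Gram--Schmidt process is continuous,
so the two sequences of orthogonal maps have the same limit. Thus the two
lists still converge to a common limit, which we continue to call $Y$. The
second statement in Equation \ref{differ} is unaffected.

\subsection{The Active Bonds Lie on a Cone}

\begin{lemma}\label{cone}
There is a nonzero quadratic form $\Gamma$ such that $\Gamma(x-y)$ is
constant on each shell of $Y$, and is zero on each active shell.
\end{lemma}

\startproof
Make $Y$ into a shell system using the form $|w|^2$, with the active shells
pinned and the inactive shells balanced. Take $R\geq R_1$ so large that
$Y_R$ contains $x_2$ and $x_{a_1},\ldots,x_{a_n}$. Let ${\bf x}^j$ and
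${\bf z}^j$ be the parts of the two lists indexed by $Y_R$. These are
points of $(\R^n)^{Y_R}$ with a common limit, and they are distinct by
Equation \ref{differ}. Let $v$ be a subsequential limit of the unit vectors
$$\frac{{\bf z}^j-{\bf x}^j}{|{\bf z}^j-{\bf x}^j|}.$$

Consider the quantities in Equation \ref{nonlinear} which correspond to the
equations on $Y_R$. For large $j$, each has the same value at
$({\bf x}^j,\kappa_j)$ as at $({\bf z}^j,\kappa_j)$. For a pinned shell this
is because the record includes the exact active distances. For a balanced
shell both values are zero. Taking the limit of the difference quotients,
we see that $(v,0)$ is a solution on $Y_R$.

By the Rigidity Theorem, and since $v(0)=0$, we have $v(x)=Ax$ for a
nonzero matrix $A$, and this map is a solution on all of $Y$. Put
$\Gamma(w)=w\cdot Aw$. Then $Q(x,y)=2\Gamma(x-y)$, so $\Gamma$ is constant
on the inactive shells and zero on the active ones. Equation \ref{pin}
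shows that $A$ is upper triangular. A nonzero triangular matrix is not
skew-symmetric, so $\Gamma\neq0$.
\endproof

\subsection{The Other Bonds Cannot Bend}

Make $Y$ into a second shell system, using the form $\Gamma$ from Lemma
\ref{cone}. The shells where $\Gamma\neq0$ are all inactive, and we label
them all balanced. Take $R$ so large that the Rigidity Theorem applies to
this system and $Y_R$ affinely spans $\R^n$.

Let ${\bf x}\in(\R^n)^{Y_R}$ be the list of points of $Y_R$, and let
${\bf x}^j\to{\bf x}$ be the corresponding part of the first list for
$X_j$. Let $\Phi$ be the smooth map whose components are the quantities in
Equation \ref{nonlinear} corresponding to the equations on $Y_R$. Only the
second and third kinds occur. For large $j$,
\begin{equation}\label{curved}
\Phi({\bf x}^j,\kappa_j)=0,\qquad\kappa_j>0.
\end{equation}
The kernel of $D\Phi({\bf x},0)$ is the space of solutions on $Y_R$.

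Let $E$ be the vector space of symmetric matrices $H$ such that
$(x-y)\cdot H(x-y)$ is constant on each balanced shell. It contains the
identity. Let ${\cal A}\subset(\R^n)^{Y_R}$ be the set of images of
${\bf x}$ under the affine maps
$$x\mapsto Ax+b,\qquad A^\top A\in E.$$
This is a closed set, and $\Phi({\bf a},0)=0$ for all ${\bf a}\in{\cal A}$.
By the polar decomposition, ${\cal A}$ is a smooth manifold near ${\bf x}$.
Its tangent space there consists of the affine maps $x\mapsto Ax+b$ with
$A+A^\top\in E$. By Equation \ref{L2}, every affine solution on $Y$ lies in
this tangent space.

Let ${\bf a}^j$ be a point of ${\cal A}$ nearest to ${\bf x}^j$. Then
${\bf a}^j\to{\bf x}$. Put $\tau_j=|{\bf x}^j-{\bf a}^j|+\kappa_j$, which
is positive. Along a subsequence,
$$\frac{{\bf x}^j-{\bf a}^j}{\tau_j}\to v,\qquad
\frac{\kappa_j}{\tau_j}\to\lambda,\qquad |v|+\lambda=1.$$
By our choice of ${\bf a}^j$, the vector $v$ is normal to ${\cal A}$ at
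${\bf x}$.

Subtract $\Phi({\bf a}^j,0)=0$ from Equation \ref{curved}, divide by
$\tau_j$, and take the limit. This shows that $(v,\lambda)$ is a solution
on $Y_R$. By the Rigidity Theorem, $\lambda=0$ and $v$ is tangent to
${\cal A}$. Being both tangent and normal, $v$ is zero. This contradicts
$|v|+\lambda=1$.

This proves the Determination Lemma, and with it the Main Theorem.

\section{Endgame}\label{endgame}

\subsection{Proof of the Uniformity Lemma}

Let $s=n-1$ and let $X$ be an $R_s$ minimizer, with $N$ large. Put
$\epsilon=N^{-1/n}$, so that $\epsilon^{-s}=N\epsilon$. For $z\in\R^{n+1}$
and $x\in X$ define
$$U(z)=\sum_{y\in X}|z-y|^{-s},\qquad U_x(z)=\sum_{y\in X-\{x\}}|z-y|^{-s}.$$
These functions are superharmonic, and harmonic away from their poles.
Since $X\subset S^n$,
\begin{equation}\label{kelvin}
U(z)=|z|^{-s}\,U(z/|z|^2).
\end{equation}
We use two classical facts. The uniform probability measure on the sphere
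$|z|=a$ has potential $\min(a^{-s},|z|^{-s})$. Every probability measure on
the ball $|z|\leq a$ has energy integral at least $a^{-s}$.

\medskip\noindent{\bf Lower bound:}
Spread the unit charge at each point of $X$ uniformly over the sphere of
radius $\epsilon$ about it. Estimating the energy integral of the result
gives
$$N^2(1+\epsilon)^{-s}\leq\sum_{x\in X}U_x(x)+N\epsilon^{-s}.$$
By minimality, $U_x(x)\leq U_x(z)\leq U(z)$ for all $z\in S^n$. Averaging
over $z$ gives $U_x(x)\leq N$. Averaging over $x$ gives
\begin{equation}\label{lower}
U(z)\geq N(1-C\epsilon)
\end{equation}
on $S^n$. By the minimum principle and Equation \ref{kelvin}, this extends
to $|z|\leq1+\epsilon$, with a larger $C$.

\medskip\noindent{\bf Separation:}
Equation \ref{lower} gives $U_x((1-\epsilon)x)\geq N(1-C\epsilon)$. Since
$$|(1-\epsilon)x-y|^2\geq(1-\epsilon)(|x-y|^2+\epsilon^2),$$
we get $\sum_{y\neq x}(|x-y|^2+\epsilon^2)^{-s/2}\geq N(1-C\epsilon)$.
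Subtracting this from $U_x(x)\leq N$, we find
$$\sum_{y\neq x}\Big(|x-y|^{-s}-(|x-y|^2+\epsilon^2)^{-s/2}\Big)
\leq C\epsilon^{-s}.$$
All the terms are positive, so $|x-y|^{-s}\leq(C+1)\epsilon^{-s}$. Thus
$\delta(X)\geq4a\epsilon$, for a constant $a\in(0,1/2)$.

\medskip\noindent{\bf Upper bound:}
On the sphere of radius $2a\epsilon$ about $x$, Equation \ref{lower} gives
$U_x\geq N(1-C\epsilon)$. So $U_x-N(1-C\epsilon)$ is a nonnegative harmonic
function inside this sphere, and its value at $x$ is at most $CN\epsilon$.
By Harnack's inequality,
\begin{equation}\label{upper}
U\leq N(1+C\epsilon)
\end{equation}
on the sphere of radius $a\epsilon$ about $x$. By the maximum principle,
Equation \ref{upper} holds at all points whose distance from $X$ is at
least $a\epsilon$.

\medskip\noindent{\bf Covering:}
Suppose $z_0\in S^n$ is at distance $\rho\geq2a\epsilon$ from $X$. On the
ball of radius $\rho/2$ about $z_0$, the function $N(1+C\epsilon)-U$ is
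harmonic and nonnegative. At $z_0$ it is $O(N\epsilon)$. Harnack's
inequality gives $U(z)\geq N(1-C\epsilon)$ at $z=(1+\rho/4)z_0$. The point
$z/|z|^2$ lies in the same ball, so Equations \ref{kelvin} and \ref{upper}
give
$$U(z)\leq(1+\rho/4)^{-s}N(1+C\epsilon).$$
Comparing the two bounds, we get $\rho\leq C\epsilon$. Together with the
separation bound, this proves the Uniformity Lemma.

\subsection{Proof of Theorem \ref{family}}

Let $\gamma=\gamma(n,n-1)$ and fix a large $N$. Let $P$ be the least
parameter count of a $2\gamma$-uniform $N$-point configuration. By the Main
Theorem, it is enough to show that every sufficient set ${\cal F}$ has
Hausdorff dimension at least $P$.

Put $M=N(N-1)/2$ and consider the completely monotonic potentials
$$f_b=R_{n-1}+b_1G_1+\cdots+b_MG_M,\qquad b\in(0,\eta)^M.$$
As $b\to0$, the minimizers of $f_b$ can accumulate only at minimizers of
$R_{n-1}$. So if $\eta$ is small, they are all $2\gamma$-uniform.

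By Equation \ref{grad}, the condition that a given $X$ be critical for
$f_b$ is an inhomogeneous linear system in $b$. The coefficient of $b_k$ is
$$-2k\sum_r(4-r^2)^{k-1}F_r.$$
At most $M$ distances occur in $X$. By Vandermonde's theorem these
coefficients span the same space as the $F_r$, and so the system has rank
$p(X)$.

The force at each point lies in the linear span of $X$. Taking its dot
products with the points of $X$, we get an equivalent system of the same
rank. The coefficients of this system are smooth functions of the Gram
matrix $g$, on the open set of matrices with off-diagonal entries less
than $1$.

For each $b\in(0,\eta)^M$ there is some $g\in{\cal F}$ for which $b$ solves
the system and some $P\times P$ minor is nonzero. Cramer's rule expresses
$P$ of the coordinates of $b$ in terms of $g$ and the other $M-P$
coordinates. The formula is smooth wherever that minor is nonzero. Hence
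the cube $(0,\eta)^M$ is covered by countably many Lipschitz images of
subsets of ${\cal F}\times[0,\eta]^{M-P}$. Therefore
$M\leq\dim{\cal F}+M-P$, as desired.

\subsection{Proof of Corollary \ref{frozen}}

For large $N$, an $R_s$ minimizer $X$ has $p(X)>0$. So there is a point $x$
at which some $F_r(x)$ is nonzero. If $X$ is critical for $R_t$ then
$\sum_rr^{-t-2}F_r(x)=0$. A suitable component of this sum is a nontrivial
real exponential sum in $t$ with at most $N-1$ terms. By Rolle's theorem it
has at most $N-2$ zeros. This proves the first statement.

A universal optimum is critical for every $G_k$, so it has $p=0$ by the
Vandermonde argument above. It also minimizes $R_{n-1}$, so Theorem
\ref{riesz} bounds its size $N$.

Let $t$ be a dot product between distinct points of such a configuration.
Join two points when their dot product is $t$, and delete the isolated
vertices. Since $p=0$, the average of the neighbors of each vertex $x$ is
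$tx$. Thus $t$ is an eigenvalue of the simple random walk on a graph with
at most $N$ vertices. This leaves finitely many possibilities for $t$, and
hence for the Gram matrix.

\subsection{Discussion}

Our bounds are presumably far from sharp. One expects the parameter count
in Thomson's problem to be comparable to $N$, and we have not proved this.
Because we use compactness, we have no explicit value for $N_0$ or for the
exponent $c$, and for $n\geq3$ we give no rate.

The restriction on $s$ in Theorem \ref{riesz} comes only from the
Uniformity Lemma. The same conclusion holds for any potential whose
minimizers have bounded mesh ratio. Finally, the assumption $n\geq2$ cannot
be dropped, because every regular polygon in $S^1$ is balanced.

\section*{References}
{\small\parindent=0pt\parskip=5pt

[{\bf AA}] W. K. Allard and F. J. Almgren, {\it On the radial behavior of
minimal surfaces and the uniqueness of their tangent cones}, Ann. of Math.
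{\bf 113} (1981) 215--265.

[{\bf BBCGKS}] B. Ballinger, G. Blekherman, H. Cohn, N. Giansiracusa,
E. Kelly and A. Sch\"urmann, {\it Experimental study of energy-minimizing
point configurations on spheres}, Experiment. Math. {\bf 18} (2009)
257--283.

[{\bf C}] H. Cohn, {\it Order and disorder in energy minimization},
Proceedings of the ICM 2010, arXiv:1003.3053.

[{\bf CEKS}] H. Cohn, N. D. Elkies, A. Kumar and A. Sch\"urmann, {\it Point
configurations that are asymmetric yet balanced}, Proc. Amer. Math. Soc.
{\bf 138} (2010) 2863--2872.

[{\bf CK}] H. Cohn and A. Kumar, {\it Universally optimal distribution of
points on spheres}, J. Amer. Math. Soc. {\bf 20} (2007) 99--148.

[{\bf CM}] T. H. Colding and W. P. Minicozzi II, {\it Harmonic functions on
manifolds}, Ann. of Math. {\bf 146} (1997) 725--747.

[{\bf D}] B. E. J. Dahlberg, {\it On the distribution of Fekete points},
Duke Math. J. {\bf 45} (1978) 537--542.

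[{\bf E}] {\it The Thomson problem for eleven points}, preprint,
arXiv:2612.10505 (2026).

[{\bf HSW}] D. P. Hardin, E. B. Saff and J. T. Whitehouse, {\it
Quasi-uniformity of minimal weighted energy points on compact metric
spaces}, J. Complexity {\bf 28} (2012) 177--191.

[{\bf KLT}] L. Kryvonos, L. Liehr and M. A. Taylor, {\it Energy
minimization for eight points on the sphere}, arXiv:2609.22077 (2026).

[{\bf L}] J. Leech, {\it Equilibrium of sets of particles on a sphere},
Math. Gaz. {\bf 41} (1957) 81--90.

[{\bf S}] R. E. Schwartz, {\it The Phase Transition in Five Point Energy
Minimization}, arXiv:1610.03303 (2016).

[{\bf Sh}] L. Shen, {\it On the seven-particle clusters of Lennard-Jones
and Thomson}, arXiv:2611.09925 (2026).
\par}

\end{document}
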